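# Support Recovery Along the Solution Path of Sparse Unit-rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse unit-rank regression selects rows and columns with one multiplicative adaptive lasso penalty, and is computed by warm starts along a decreasing sequence of regularization parameters. Existing selection theory concerns a suitably chosen local minimizer. We ask whether the computed path reaches the true support before making a false selection. Under orthogonal design we find the signal strength that this requires, including the constant. When the weight exponent $\gamma$ is at most one, the threshold does not depend on $\gamma$. When $\gamma>1$, it grows polynomially with the singular value, although a local minimizer with the correct support exists above a much smaller threshold, which we also determine. For $\gamma=2$ and fixed dimensions, the detection boundary of the path is $T^{-3/8}$ rather than $T^{-1/2}$. In an example with two active rows and two active columns, almost all noise rows enter before the second column, and no point of the path is correct.

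## 1 Introduction

We study the unit-rank model

$$S=d\,uv^T+E, \tag{1.1}$$

where $u\in\mathbb R^m$ and $v\in\mathbb R^n$ are unit vectors and $E$ has independent $N(0,1)$ entries. A unit-rank regression with $T$ observations, standard normal errors and a design satisfying $GG^T=TI$ reduces to (1.1), with $d$ equal to $\sqrt T$ times the singular value of the coefficient matrix. Put $a=du$ and $b=dv$. Their supports $\mathcal A$ and $\mathcal B$ have at most $s$ elements each, and $g$ denotes the smallest nonzero $|a_i|$ or $|b_j|$.

Let $\tilde d\tilde u\tilde v^T$ be the leading singular component of $S$, and let $x=\tilde d\tilde u$, $y=\tilde d\tilde v$, $w_i=|x_i|^{-\gamma}$ and $w'_j=|y_j|^{-\gamma}$ for a fixed $\gamma\ge0$. Up to the scaling of $\lambda$, the criterion of Chen, Chan and Stenseth (2010) is

$$Q_\lambda(M)=\tfrac12\|S-M\|_F^2+\lambda\sum_{i,j}w_iw'_j|M_{ij}|,\qquad \operatorname{rank}(M)\le1. \tag{1.2}$$

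They argue that a single $\lambda$ suffices to identify both supports, and prove, for a fixed coefficient matrix, that some local minimizer is selection consistent. Their estimator is computed by starting from a single entry and lowering $\lambda$ with warm starts. An information criterion then picks a point on the resulting path. Because (1.2) is not convex, the local minimizer of the theory need not lie on this path.

We determine when the path reaches the true support before selecting a false row or column. Write $\tau=\sqrt{2\log n}$. In high dimensions, the sharp worst-case threshold for $g$ is

$$g^*=\begin{cases}\tau\sqrt s, & 0\le\gamma\le1,\\[2pt] \{(s-1)\,\tau^{1+\gamma}d^{\gamma-1}\}^{1/(2\gamma)}, & \gamma>1.\end{cases} \tag{1.3}$$

For $\gamma>1$, the sharp threshold for the existence of a correct local minimizer near the truth is

$$g^\circ=(4s)^{1/(1+\gamma)}\tau . \tag{1.4}$$

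Thus raising $\gamma$ improves the criterion and damages the path. At the value $\gamma=2$ used in their simulations, $g^*$ grows like $d^{1/4}$, so strengthening the large coefficients can make the path miss the small ones. Formula (1.3) follows from a criterion for individual matrices, which compares four explicit numbers.

Mishra et al. (2017) extended the asymptotic theory of the multiplicative penalty to sequential extraction. Chen et al. (2020) gave nonasymptotic estimation bounds for its unweighted version and, following He et al. (2018), a stagewise algorithm for tracing its path. Yang et al. (2016) and Ma et al. (2020) obtained near-optimal estimation rates by other methods. To our knowledge, none of these results says which supports the path of (1.2) visits.

For the lasso, the corresponding question leads to the irrepresentable condition (Zhao and Yu, 2006; Zou, 2006), to sharp recovery thresholds (Wainwright, 2009), and to early false discoveries (Su et al., 2017). Those obstructions disappear under orthogonal design. The one found here comes from the coupling of the two singular vectors through the penalty.

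Section 2 describes the path and reduces its noiseless version to a scalar recursion. Section 3 establishes the criterion and the two thresholds. Section 4 gives the two-by-two example, and Section 5 discusses the scope of the results.

## 2 The Solution Path

### 2.1 Algorithm and Starting Value

Write $\operatorname{soft}(p,h)=\operatorname{sign}(p)(|p|-h)_+$, applied entrywise. Let $\lambda_0=\max_{i,j}|S_{ij}|/(w_iw'_j)$, attained at $(i^*,j^*)$. Let $\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$ be a possibly data-dependent sequence tending to zero.

**Warm-started Path Algorithm**

1. Let $\hat v$ be the $j^*$th coordinate vector.
2. For $k=1,2,\dots$, perform the *sweep*

$$\hat u\propto\operatorname{soft}\{S\hat v,\ \lambda_k(w'^T|\hat v|)\,w\},\qquad \hat v\propto\operatorname{soft}\{S^T\hat u,\ \lambda_k(w^T|\hat u|)\,w'\}. \tag{2.1}$$

These are the two block minimizations of (1.2). Values of $\lambda$ may repeat, so any number of inner iterations is allowed.

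No update returns zero. Indeed, $|\hat u^TS\hat v|>\lambda(w^T|\hat u|)(w'^T|\hat v|)$ holds at $\lambda_1$ for the coordinate vectors indexed by $(i^*,j^*)$. This inequality makes the next update nonzero, and it is preserved by that update and by lowering $\lambda$.

A selected row outside $\mathcal A$, or column outside $\mathcal B$, is called *false*. A sweep is *correct* if it ends with supports $\mathcal A$ and $\mathcal B$. The path *succeeds* if a correct sweep occurs before any false selection, and otherwise it *fails*.

### 2.2 A Scalar Recursion

By changing signs, assume $a,b\ge0$. Let $\nu=1+\gamma$, and let $a_{\min}$ and $a_{\max}$ be the extreme nonzero entries of $a$. With $r_i=(t/a_i)^\nu$, define

$$R_a(t)=\frac{\sum_{i\in\mathcal A}a_i^{-\nu}\,a_i^2(1-r_i)_+}{\sum_{i\in\mathcal A}a_i^2(1-r_i)_+},\qquad F_a(t)=t^\nu R_a(t),$$

where $R_a(t)=a_{\max}^{-\nu}$ for $t\ge a_{\max}$. Define $R_b$ and $F_b$ in the same way.

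When $E=0$, a sweep selects the rows with $a_i>t$ and the columns with $b_j>t'$, where the thresholds are updated by

$$t^\nu=d\lambda R_b(t'),\qquad t'^\nu=d\lambda R_a(t).$$

Fixed points therefore satisfy $F_a(t)=F_b(t')$. This is the setting of the mountain-climbing problem (Whittaker, 1966), in which two travelers on different profiles must keep equal altitudes. If $F_b$ has a deep valley, the column threshold can cross it only when the row threshold reaches the same altitude. That may force the row threshold below the noise level.

**Lemma 1.**

(a) $R_a$ is continuous and nonincreasing, and $R_a\ge d^{-\nu}$.

(b) For $t\le a_{\min}$, $R_a(t)\ge\{1-(t/a_{\min})^\nu\}R_a(0)$.

(c) $F_a$ is quasi-concave on $[0,a_{\min}]$.

*Proof:* $R_a(t)$ is a weighted mean of the numbers $a_i^{-\nu}$, and it equals $a_{\max}^{-\nu}$ just below $a_{\max}$. Increasing $t$ multiplies the weights by a nonincreasing function of these numbers. By Chebyshev's association inequality, this cannot increase the mean. This gives (a). For (b), bound the numerator termwise and the denominator by $d^2$. For (c), on $[0,a_{\min})$ and in the variable $t^\nu$, $F_a$ is a concave function divided by a positive affine function. ∎

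## 3 Theoretical Results

We consider a sequence of problems in which $m,n,s,d,u,v$ may all vary. The dimensions may remain bounded. Let $L=\log(m+n)$ and $q=\min(2,4/\nu)$. We use the following conditions.

**C1.** $m\asymp n$, $2\le s\le\min(m,n)/2$, and $g^2/L\to\infty$.

**C2.** $d^2/(nL)\to\infty$ and $d^{\,q}/(s^3L)\to\infty$.

**C3.** $\inf_{k\ge0}\lambda_{k+1}/\lambda_k\to1$.

Put $z=Ev$ and $z'=E^Tu$, and define the realized noise levels

$$\tau_1=\max_{i\notin\mathcal A}|z_i|,\qquad \tau_2=\max_{j\notin\mathcal B}|z'_j|.$$

Let $\ell$ be the largest absolute entry of $E$, $z$ and $z'$. Each of $\tau_1,\tau_2,\ell$ is of exact order $\sqrt L$ in probability. If $n\to\infty$, then $\tau_1/\tau$ and $\tau_2/\tau$ tend to one.

Below, $O(\cdot)$, $o(\cdot)$ and $\lesssim$ are meant in probability, uniformly over coordinates and sweeps. Each lemma stated for rows also holds for columns.

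**Lemma 2.** Under C1 and C2, $|x_i|=(1+o(1))a_i$ for $i\in\mathcal A$, and $|x_i|=|z_i|+o(1)$ for $i\notin\mathcal A$.

*Proof:* Choose the sign so that $v^T\tilde v\ge0$. Since $\|\tilde d\tilde u\tilde v^T-duv^T\|\le2\|E\|=O(\sqrt n)$, we have $\|\tilde v-v\|=O(\sqrt n/d)$. Hence

$$x=S\tilde v=\{1+O(n/d^2)\}a+z+e,$$

where $e$ is the projection of $E(\tilde v-v)$ on $u^\perp$, and $\|e\|=O(n/d)$. Multiplying $E$ on the left by an orthogonal matrix that fixes $u$ preserves the law of $E$, leaves $\tilde v$ unchanged, and rotates $e$. The direction of $e$ is therefore uniform in $u^\perp$, so $\|e\|_\infty=O(\sqrt{nL}/d)=o(1)$. Finally, $\ell=o(g)$. ∎

This use of rotation invariance is familiar from spiked models (Paul, 2007). Lemma 2 shows that the initial estimator already ranks every true row and column above every false one. Any failure found below is caused by the penalized stage.

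**Lemma 3.** Assume C1 and C2. Let $\hat a=\operatorname{soft}(a+z+\zeta,\,t^\nu w)$, where $\|\zeta\|_\infty=o(t)+O(\tau_1)$.

(a) For $i\in\mathcal A$, $\hat a_i=a_i(1-r_i+\delta_i)_+$, where $\max_i|\delta_i|\le\delta=o(1)$.

(b) Suppose the restriction of $\hat a$ to $\mathcal A$ is nonzero. Let $\hat u$ be this restriction scaled so that $u^T\hat u=1$, and let $\hat R_a=w^T\hat u/d$. Then

$$(1-o(1))R_a(t+o(t))\le\hat R_a\le(1+o(1))R_a(t-o(t)), \tag{3.1}$$

and $\|\hat u-u\|_1=O\{s(t+\tau_1)/d\}$.

(c) Suppose $\|\zeta\|_\infty=o(t+\tau_1)$, and fix $c>0$. If $t\ge(1+c)\tau_1$, all rows outside $\mathcal A$ are strictly below their thresholds. If $t\le(1-c)\tau_1$, some false row is selected.

*Proof:* (a) If $a_i\le t/2$, then $|a_i+z_i+\zeta_i|\le0.6t<t^\nu w_i$ and $r_i\ge2$, so both sides vanish. Otherwise $z_i+\zeta_i=o(a_i)$ and $t^\nu w_i=(1+o(1))a_ir_i$, with $r_i<2^\nu$.

(b) Let $\pi_i=(1-r_i+\delta_i)_+$. Up to a factor $1+o(1)$, $t^\nu\hat R_a$ is the mean of the $r_i$ under the weights $a_i^2\pi_i$. Put $\eta=\sqrt\delta$ and $H=\{i:r_i<1-\eta\}$. If $H$ is empty, then $t$ and all selected $a_i$ equal $(1+o(1))a_{\max}$, and (3.1) follows.

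Suppose $H$ is nonempty. On $H$, $\pi_i$ is within a factor $1+O(\eta)$ of both $1-r_i$ and $1+\delta-r_i$. Either substitution changes the mean by a factor $1+O(\eta)$.

For the lower bound, substitute $1-r_i$ on $H$, drop the other indices, and reweight to $\{1-r_i/(1-\eta)\}_+$. The last two operations cannot increase the mean.

For the upper bound, substitute $1+\delta-r_i$ on $H$, and truncate the values being averaged at $1-\eta$. Selected indices have $r_i\le1+\delta$, so truncation costs a factor $1+O(\eta)$. The indices outside $H$ now carry the largest value, and raising their $\pi_i$ to $(1+\delta-r_i)_+$ cannot decrease the mean. Neither can undoing the truncation. The result is $t^\nu R_a\{t(1+\delta)^{-1/\nu}\}$, which proves (3.1).

Next, $|\hat a_i-a_i|=O(t+\tau_1)$ on $\mathcal A$, so $|u^T\hat a-d|=O\{\sqrt s(t+\tau_1)\}$. If $u^T\hat a\ge d/2$, the $\ell_1$ bound follows from $\|u\|_1\le\sqrt s$. Otherwise $t\gtrsim d/\sqrt s$, by C2. All selected $a_i$ exceed $t/2$, so $\|\hat u-u\|_1\le2d/t+\sqrt s=O(st/d)$.

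(c) A row $i\notin\mathcal A$ is selected exactly when $|z_i+\zeta_i||x_i|^\gamma>t^\nu$. The maximum of the left side over such rows is $\tau_1^\gamma\{\tau_1+o(t+\tau_1)\}$. ∎

From now on we scale the iterates so that $u^T\hat u=v^T\hat v=1$, and write $\mu=d\lambda$. Until a false selection has been made, the updates (2.1) have the form of Lemma 3, with

$$t^\nu=\mu\hat R_b,\quad \zeta=E(\hat v-v),\qquad t'^\nu=\mu\hat R_a,\quad \zeta'=E^T(\hat u-u). \tag{3.2}$$

**Lemma 4.** Assume C1–C3. Initially $\hat R_b=(1+o(1))b_{\max}^{-\nu}$ and $t=(1+o(1))a_{\max}$. Up to and including the first update that makes a false selection, $\|\zeta\|_\infty=o(t)$ and $\|\zeta'\|_\infty=o(t')$.

*Proof:* We have $\ell=o(d/s)$ and $a_{\max}b_{\max}/d\ge d/s$. Lemma 2 therefore gives $a_{i^*}=(1+o(1))a_{\max}$ and $b_{j^*}=(1+o(1))b_{\max}$. Together with C3, this gives the initial values. Moreover, initially $\|\zeta\|_\infty=O(\ell\sqrt s)=o(t)$.

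Suppose the claim holds at a row update, and that this update and all earlier ones select nothing false. Lemma 3 gives

$$t\ge\tau_1/2,\qquad \hat R_a\ge d^{-\nu}/2,\qquad \hat R_b\le2R_b(0).$$

Now $d^\nu R_b(0)=\sum_{\mathcal B}v_j^{1-\gamma}$. This is at most $s^{\nu/2}$ if $\gamma\le1$, and at most $sd^{\gamma-1}$ if $\gamma>1$. By (3.2), $t/t'=O(\sqrt s\,d^{1-q/2})$. Consequently

$$\|\zeta'\|_\infty\le\ell\|\hat u-u\|_1=O(\ell st/d)=O(\ell s^{3/2}d^{-q/2})\,t'=o(t').$$

The passage from a column update to the next row update is the same, by C3. Only bounds up to constant factors enter this step, so errors do not accumulate over sweeps. ∎

### 3.1 A Criterion for a Given Matrix

Define

$$h_a=\min_{t\ge a_{\min}}F_a(t),\qquad f_a=\tau_1^\nu R_a(0)=(\tau_1/d)^\nu\sum_{i\in\mathcal A}u_i^{1-\gamma},$$

and define $h_b$ and $f_b$ likewise, with $\tau_2$ in place of $\tau_1$. In the language of Section 2.2, $h_a$ is the lowest altitude to be passed before all true rows enter, and $f_a$ is asymptotically the altitude at which the first false row enters.

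**Theorem 1.** Assume C1–C3 and fix $\epsilon\in(0,1)$. With probability tending to one, both of the following hold.

(i) If $f_a\le(1-\epsilon)h_b$ and $f_b\le(1-\epsilon)h_a$, the path succeeds. In fact, there is a $\lambda^*$ such that no sweep with $\lambda\ge\lambda^*$ makes a false selection, and every sweep with $\lambda^*\le\lambda\le(1+\epsilon/4)\lambda^*$ is correct.

(ii) If $h_b\le(1-\epsilon)\min(f_a,h_a)$ or $h_a\le(1-\epsilon)\min(f_b,h_b)$, the path fails.

*Proof:* (i) Choose $\theta_b\in(0,b_{\min})$ with $F_b(\theta_b)=(1+\epsilon/2)f_a$. By Lemma 1 and the definition of $h_b$,

$$F_b\ge(1+\epsilon/2)f_a\ \text{ on }[\theta_b,\infty),\qquad \Big(\frac{\theta_b}{b_{\min}}\Big)^\nu\le\frac{F_b(\theta_b)}{F_b(b_{\min})}\le1-\frac\epsilon2. \tag{3.3}$$

Define $\theta_a$ symmetrically, and put

$$d\lambda^*=\mu^*=\max\{\theta_b^\nu/R_a(0),\ \theta_a^\nu/R_b(0)\}.$$

The first update selects nothing false, by Lemmas 3 and 4. Consider a later row update with $\mu\ge\mu^*$, and suppose nothing false has yet been selected. The preceding column threshold satisfies $t'^\nu\le(1+o(1))\mu R_a(0)$. By (3.1), $\hat R_b\ge(1-o(1))R_b(\bar t)$ for some $\bar t\ge\theta_b$ with $\bar t^{\,\nu}=(1+o(1))\mu R_a(0)$. Hence

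$$t^\nu=\mu\hat R_b\ge(1-o(1))\frac{F_b(\bar t)}{R_a(0)}\ge(1+\epsilon/3)\tau_1^\nu ,$$

and no false row enters. Column updates are treated in the same way. By induction, nothing false is selected while $\mu\ge\mu^*$.

Now let $\mu^*\le\mu\le(1+\epsilon/4)\mu^*$. Suppose that $\mu^*=\theta_b^\nu/R_a(0)$, the other case being symmetric. By (3.3),

$$t'^\nu\le(1+o(1))\mu R_a(0)\le(1-\epsilon/5)b_{\min}^\nu ,$$

so all true columns are selected. By (3.3) and Lemma 1(b), $R_b(\theta_b)\ge\epsilon R_b(0)/2$. Therefore

$$t^\nu\le2\mu^*R_b(0)=(2+\epsilon)\,\tau_1^\nu\frac{R_b(0)}{R_b(\theta_b)}\le\frac{6\tau_1^\nu}{\epsilon}=o(g^\nu),$$

so all true rows are selected. This bound cannot hold at the first sweep, where $t=(1+o(1))a_{\max}$. Thus the sequence $d\lambda_k$ starts above the interval in question, and by C3 it visits that interval.

(ii) Assume the first inequality. Choose $\theta\ge b_{\min}$ with $F_b(\theta)=h_b$. We show that, until a false row enters,

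$$\hat R_b\le(1+o(1))R_b(\theta). \tag{3.4}$$

This holds initially by Lemma 4. Suppose it holds before a row update that selects no false row. Then $t\ge(1-o(1))\tau_1$. Lemma 1(b) and (c), together with (3.1), give $t^\nu\hat R_a\ge(1-o(1))\min(f_a,h_a)$. Hence

$$t'^\nu=\frac{t^\nu\hat R_a}{\hat R_b}\ge(1-o(1))\frac{\min(f_a,h_a)}{h_b}\,\theta^\nu\ge(1+\epsilon/2)\,\theta^\nu. \tag{3.5}$$

By Lemma 3, the column update omits the smallest true column, selects no false column, and restores (3.4). So no correct sweep precedes the first false selection.

Under the second inequality, exchange rows and columns and use C3 in (3.5). The induction then starts at the first row update, because $(\theta/a_{\max})^\nu\le h_a\le1-\epsilon$. ∎

### 3.2 The Sharp Threshold

We write $(\ast,c_2,\dots,c_k)$ for the vector padded with zeros whose positive first entry makes its norm equal to $d$.

**Theorem 2.** Assume C1–C3 and $n\to\infty$. If $\gamma\le1$, assume also $s\to\infty$. Fix $\epsilon\in(0,1)$, and let $g^*$ be given by (1.3).

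(i) If $g\ge(1+\epsilon)g^*$, the path succeeds with probability tending to one.

(ii) There are $u,v$ with $g=(1-\epsilon)g^*$ for which it fails with probability tending to one.

*Proof:* We have $g^*/\tau\to\infty$. Also $s\tau=o(d)$ by C2, which gives $g^{*2}\le\tau d$ and $\sqrt s\,g^*=o(d)$.

(i) Lemma 1(a) gives $h_b\ge(g/d)^\nu$. Hence

$$f_a/h_b\le(\tau_1/g)^\nu\sum_{i\in\mathcal A}u_i^{1-\gamma}. \tag{3.6}$$

If $\gamma\le1$, the sum is at most $s^{\nu/2}$. If $\gamma>1$, separating the largest entry bounds it by

$$s^{(\gamma-1)/2}+(s-1)(d/g^*)^{\gamma-1}=(1+o(1))(s-1)(d/g^*)^{\gamma-1}.$$

In both cases the sum is at most $(1+o(1))(g^*/\tau)^\nu$. So $f_a/h_b\le(1+\epsilon)^{-\nu}+o(1)$, and likewise for $f_b/h_a$. Apply Theorem 1(i).

(ii) Take $b=(\ast,g)$, so that $h_b\le F_b(g)=(1+o(1))(g/d)^\nu$. If $\gamma\le1$, let $a$ have $s$ equal nonzero entries. If $\gamma>1$, let $a=(\ast,g^*,\dots,g^*)$ with $s-1$ entries equal to $g^*$. In both cases

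$$h_a\ge(g^*/d)^\nu,\qquad f_a\ge(1-o(1))(g^*/d)^\nu .$$

Apply Theorem 1(ii). ∎

*Remark:* The false selection in (ii) survives iteration to convergence. Before it occurs, $\hat v$ is supported on the first column, so $t^\nu$ is proportional to $\lambda$. By C3, the first sweep with a false row has $t=(1+o(1))\tau$. It therefore contains $n^{o(1)}$ false rows, each of size $O(\ell/d)$ in $\hat u$. These change each entry of $S^T\hat u$ by $o(1)$ and can only increase $t'$. Thus (3.5) still holds, $\hat v$ is unchanged, and the sweep is an exact fixed point.

The effect is also present when the dimensions are fixed.

**Corollary 1.** Let $m,n,s$ be fixed, let $d=\sqrt T$, and assume C1 and C3. Let $\rho_T=g/d$ be the smallest nonzero entry of $u$ and $v$. The following hold with probability tending to one.

(i) If $\gamma\le1$, the path succeeds.

(ii) If $\gamma>1$ and $\rho_TT^{(1+\gamma)/(4\gamma)}\to\infty$, the path succeeds.

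(iii) If $\gamma>1$ and $\rho_TT^{(1+\gamma)/(4\gamma)}\to0$, it fails for $a=(\ast,2g)$ and $b=(\ast,g)$.

*Proof:* By (3.6), $f_a/h_b$ and $f_b/h_a$ are $O(g^{-\nu})$ if $\gamma\le1$, and $O(T^{-\nu/2}\rho_T^{-2\gamma})$ if $\gamma>1$. In (iii), $h_b/h_a\to2^{-\nu}$ and $f_a/h_b\gtrsim T^{-\nu/2}\rho_T^{-2\gamma}\to\infty$. Theorem 1 applies in each case. ∎

### 3.3 Local Minimizers Off the Path

Call a unit-rank matrix $M$ *good* if its support is $\mathcal A\times\mathcal B$ and $\|M-duv^T\|_F\le d/2$.

**Theorem 3.** Let $\gamma>1$ and $s\to\infty$, and assume C1 and C2. Fix $\epsilon\in(0,1)$, and let $g^\circ$ be given by (1.4).

(i) If $g\ge(1+\epsilon)g^\circ$, then with probability tending to one, $Q_\lambda$ has a good local minimizer for some $\lambda$.

(ii) There are $u,v$ with $g=(1-\epsilon)g^\circ$ such that, with probability tending to one, no $Q_\lambda$ has a good local minimizer.

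*Proof:* (i) We use the restricted-minimizer construction of Wainwright (2009). Put $g_0=(1+\epsilon)g^\circ$ and

$$\mu=\frac{g_0^2}{2d^2R_a(0)R_b(0)}.$$

Let $M$ minimize $Q_\lambda$ among matrices of rank at most one supported in $\mathcal A\times\mathcal B$. The penalty at $duv^T$ is $(1+o(1))g_0^2/2$, and the corresponding block of $E$ has Frobenius norm at most $s\ell$. Comparison with $duv^T$ gives $\|M-duv^T\|_F=O(s\ell)=o(d)$.

The scaled factors of $M$ are reproduced by the restricted updates, with thresholds as in (3.2). The entries of $\zeta$ and $\zeta'$ are $O(s^{3/2}\ell^2/d)=o(\tau)$, so Lemma 3 applies. It gives

$$t^\nu\le(1+o(1))\mu R_b(0)=\frac{(1+o(1))g_0^2}{2\sum_{\mathcal A}a_i^{1-\gamma}}\le\big(\tfrac12+o(1)\big)a_{\min}^\nu ,$$

and similarly for $t'$. Hence $M$ is good. Lemma 1(b) now gives $\hat R_b\ge(\frac12-o(1))R_b(0)$, so

$$t^\nu\ge\frac{(1-o(1))g_0^2}{4\sum_{\mathcal A}a_i^{1-\gamma}}\ge(1-o(1))\frac{g_0^\nu}{4s}=(1-o(1))(1+\epsilon)^\nu\tau^\nu ,$$

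and similarly for $t'$.

All rows outside $\mathcal A$ and columns outside $\mathcal B$ are thus strictly below their thresholds. This remains true at unit-rank matrices near $M$. For such a matrix, deleting the false rows and then the false columns moves it closer to $M$ without increasing $Q_\lambda$. The result belongs to the restricted class. Hence $M$ is a local minimizer.

(ii) Take $b=(\ast,g)$ and $a=(\ast,g,g^\circ,\dots,g^\circ)$, with $s-2$ entries equal to $g^\circ$. A good local minimizer is a fixed point of (2.1). Its factor $\hat v$ has two nonzero entries and bounded norm, so $\|\zeta\|_\infty=O(\tau)$.

We apply Lemma 3 repeatedly. Since the second row is selected, $t\le(1+o(1))g$. Then $\|\zeta'\|_\infty=O(\ell sg/d)=o(\tau)$, and selection of the second column gives $t'\le(1+o(1))g$. This in turn gives $\|\zeta\|_\infty=o(\tau)$, and the absence of false rows gives $t\ge(1-o(1))\tau$.

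Thus $r=(t/g^\circ)^\nu$ lies between $(1-o(1))/(4s)$ and $1-\epsilon/2$. By (3.1),

$$d^2t^\nu\hat R_a\ge(1-o(1))(s-2)g^{\circ2}r(1-r)\ge(1-o(1))g^{\circ2}/4,$$

$$d^2t'^\nu\hat R_b\le(1+o(1))\big(g^2/4+g^\nu d^{1-\gamma}\big)=(1+o(1))g^2/4 .$$

The left sides are equal by (3.2), which contradicts $g=(1-\epsilon)g^\circ$. ∎

*Remark:* The ratio $g^*/g^\circ$ is of order $(d/g^\circ)^{(\gamma-1)/(2\gamma)}$, which diverges. Between the two thresholds, the criterion has a correct local minimizer, but the path may make a false selection without having found it.

## 4 An Example with Two Rows and Two Columns

A path that fails could conceivably discard its false selections later. The next result shows that it may never do so, in which case no rule for choosing $\lambda$ can help. Condition C3 is not needed.

**Theorem 4.** Let $\gamma>1$, $m=n\to\infty$, $a=(\ast,2g)$ and $b=(\ast,g)$. Suppose

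$$\log n=o(g^2),\qquad g^2=o(n),\qquad n=o(d),\qquad g^{2\gamma}=o(d^{\gamma-1}).$$

With probability tending to one, for every sequence $\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$:

(i) the first sweep that selects any column other than the first also selects $n-o(n)$ rows;

(ii) no sweep is correct.

*Proof:* As in Lemma 4, $j^*=1$. We first check that all iterates are within $O(\sqrt n/d)$ of $u$ or $v$, so that $\|\zeta\|$ and $\|\zeta'\|$ are $O(n/d)=o(1)$. This holds for the starting vector. At a row update with $t\ge3g$, only the first entry survives. If $t<3g$, the first entry of $\hat a$ is $(1+o(1))d$, and the others have norm at most $2g+\|z\|+1=O(\sqrt n)$. Column updates behave in the same way.

Put $W=w^T|\hat u|$ and $W'=w'^T|\hat v|$, so that $t^\nu=\lambda W'$ and $t'^\nu=\lambda W$. Lemmas 2 and 3 give three facts, of which the first and third also hold for columns.

1. If $t=o(1)$, then $n-o(n)$ rows are selected and $W\gtrsim n/d$. The latter bound follows by counting the rows with $1\le|z_i|\le2$.
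2. Always $W\ge(1-o(1))d^{-\gamma}$. If $t\le1.5g$, then $W\gtrsim g^{1-\gamma}/d$.
3. If there is no false row, then $W\lesssim d^{-\gamma}+g^{1-\gamma}/d$. The last term is needed only if the second row is selected.

At the sweep described in (i), $t^\nu=(1+o(1))\lambda d^{-\gamma}$ and $\lambda W=t'^\nu\le(1+o(1))g^\nu$. Fact 2 gives first $t\le(1+o(1))g$, and then $\lambda\lesssim dg^{2\gamma}$. Hence $t^\nu\lesssim g^{2\gamma}d^{1-\gamma}=o(1)$, and Fact 1 proves (i). Earlier sweeps lack the second column. From this sweep on, $\lambda d^{-\gamma}=o(1)$.

We claim that $t=o(1)$ in every later sweep with $\lambda\ge d$. Suppose this holds in the preceding sweep, with parameter $\lambda'\ge\lambda$. Its column threshold satisfies $t'^\nu\gtrsim\lambda'n/d\ge n$, so it has no false column. If it has the second column, then $\lambda'\lesssim dg^\nu/n$. Fact 3 gives

$$t^\nu=\lambda W'\lesssim\lambda d^{-\gamma}+g^2/n=o(1),$$

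as claimed. All these sweeps therefore contain false rows.

Finally, consider a sweep with $\lambda<d$ and no false row. Fact 3 gives $t'^\nu\lesssim d^{1-\gamma}+g^{1-\gamma}=o(1)$. By Fact 1, the sweep contains false columns. ∎

For $\gamma=2$ one may take $g=n^{1/3}$ and $d=n^2$. The omitted column then stands $n^{1/3}$ standard deviations above the noise. A good local minimizer exists, by Theorem 3(i) with $s$ growing slowly, and the path never reaches it.

## 5 Discussion

For $\gamma>1$, a small coefficient contributes more to the weighted norm of a singular vector than a large one does. The first small row to enter therefore raises the column threshold, while the row threshold continues to fall. This accounts for the factor $d^{\gamma-1}$ in (1.3).

If the warm-started path is used, exponents $\gamma\le1$ give the best worst-case guarantee. Even then, $g$ must exceed the noise level by a factor $\sqrt s$, which the initial estimator does not require. The additive penalty of Lee et al. (2010) does not tie the two thresholds together in this way.

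The results concern unit rank, orthogonal design, and a singular value large enough for C2. They do not cover other starting values. Apart from near ties, Theorem 1 leaves only the ordering $f_a<h_b<h_a<f_b$ and its mirror image undecided, and these do not affect the threshold (1.3).
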